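# Distributed Adaptive Nearest Neighbor Classification with Arbitrary Sub-sample Sizes: Algorithm and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ observations are stored on several machines, each of which reports only its labels, ordered by distance from the query. Liu, Xu and Shang constructed an adaptive classifier in this setting that is minimax up to a logarithmic factor when every machine is large. We remove the condition on the machines. Using signed weights, we obtain an adaptive classifier with an explicit regret bound for arbitrary sub-sample sizes. A lower bound shows that the exponent is always optimal among rules that see only the ordered labels. We also show that such rules can attain the full-sample minimax rate if and only if a fixed fraction of the data lies on machines of size at least of order $N^{d/(2\beta+d)}$, where $d$ is the dimension and $\beta$ the smoothness. When all machines have a polynomially smaller size $n$, the regret is at most of order $(n\log N)^{-\beta(1+\alpha)/d}$, where $\alpha$ is the margin exponent. A validation step removes the logarithmic cost of adaptation, except for an iterated logarithm when $\alpha\beta=d$.

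**Keywords:** Distributed learning, adaptive classification, signed weights, minimax lower bound

## 1 Introduction

Nearest neighbor (NN) rules are easy to distribute: each machine sorts its observations by distance from the query, and a server combines the labels. Let $N\ge16$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$ be stored on $m$ machines of sizes $n_1,\dots,n_m$. Write
$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad g=2\eta-1,\qquad Z=2Y-1,$$
and let $Z^j_{(i)}(x)$ be the signed label of the $i$th nearest neighbor of $x$ on machine $j$. The Bayes classifier is $f^*=\mathbb I(g\ge0)$. The regret of a classifier $\hat f$ is
$$\mathcal R(\hat f)=\mathbb P(\hat f(X)\ne Y)-\mathbb P(f^*(X)\ne Y)=\mathbb E\big[|g(X)|\,\mathbb I(\hat f(X)\ne f^*(X))\big].$$

We call $\hat f$ a *rank rule* if $\hat f(x)$ is a possibly randomized function of $x$ and the array $(Z^j_{(i)}(x))_{i,j}$. It is a *weighted vote* if
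$$\hat f(x)=\mathbb I\Big(\sum_{i,j}w_{ij}(x)Z^j_{(i)}(x)\ge w_0(x)\Big)$$
for deterministic real coefficients. If distances were transmitted as well, the server could reassemble the pooled neighbors and the sizes $n_j$ would be irrelevant. We study how the sizes limit the accuracy of rank rules.

**Notation.** The law of $X$ is $\mu$, its support is $\Omega$, and $\lambda$ is Lebesgue measure. The exponents $\beta$ and $\alpha$ are defined in Section 3.1, and $\gamma=\beta/d$. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and the constants in the assumptions.

### 1.1 Related Work

The minimax regret for pooled data is of order $N^{-\beta(1+\alpha)/(2\beta+d)}$ (Audibert and Tsybakov, 2007). A suitably tuned $k$-NN rule attains it (Chaudhuri and Dasgupta, 2014). Qiao, Duan and Cheng (2019) and Duan, Qiao and Cheng (2020) obtained optimal rates for distributed votes with deterministic tuning and a restricted number of machines. Duan, Qiao and Cheng (2022) allowed unequal sizes in a crowdsourcing model. Ryu and Kim (2022) fixed the number of neighbors and tuned the number of machines.

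Balsubramani et al. (2019) and Cai and Wei (2021) selected $k$ at each query by stopping at the first significant vote. The closest work is that of Liu, Xu and Shang (2021), who built a distributed rank rule from this idea. Their main theorem states that
$$\mathcal R\lesssim (N/\log N)^{-\frac{\beta(1+\alpha)}{2\beta+d}}\quad\text{if}\quad \min_j n_j\gtrsim N^{1-\epsilon}\ \text{ for some }\ \epsilon<\frac{2\beta}{2\beta+d}.\tag{1}$$
For equal sizes $n\asymp N^{1-\epsilon}$ and larger $\epsilon$, they obtained $n^{-\beta(1+\alpha)/d}$ times a positive power of $\log N$. They left open whether this is optimal, and what happens for small machines of unequal sizes.

Samworth (2012) and Okuno and Shimodaira (2020) used negative NN weights to exploit higher-order smoothness. Our weights instead imitate a larger sample and need no additional smoothness. Logarithmic gains from polynomial extrapolation are known in other problems; see Orlitsky, Suresh and Wu (2016), Wu and Yang (2019) and Vinayak et al. (2019). The scale $\min(n^2,n\log m)$ also appears in the estimation of pass@$N$ (arXiv:2612.08876). We bring this idea to ordered labels.

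### 1.2 Our Contribution

We introduce an effective number of neighbors $K_\beta$, an explicit function of $n_1,\dots,n_m$, and show that it governs the regret.

**(1) Arbitrary sizes.** Theorem 1 bounds the regret of an adaptive rank rule with no condition on the sizes. It contains (1), and it removes the logarithm when $\beta=1$. For small machines of equal size, it gives $(n\log N)^{-\beta(1+\alpha)/d}$.

**(2) Exact rates.** Theorem 2 gives the rate $K_\beta^{-(1+\alpha)/2}$. One validation step attains it without knowledge of $\alpha$ or $\beta$ whenever $\alpha\beta<d$. The validation argument itself is standard (Lecué, 2007).

**(3) Lower bounds.** Theorem 3 shows that no rank rule improves on this rate by a power of $N$. The rate is sharp up to constants among weighted votes whenever $K_\beta$ grows polynomially, and among all rank rules in a range extending past the phase transition. This yields a necessary and sufficient replacement for the size condition in (1).

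Section 2 defines the classifiers and Section 3 states the results. The proofs are in the Appendix.

## 2 Distributed Adaptive Classifier with Signed Weights

Each machine will imitate the 1-NN rule on a sample of size $s\ge1$. A machine of size $n$ can do so for $s\le n^2$, and its answer is worth about
$$q(n,s)=\frac ns\,e^{-s/n}\,\mathbb I(s\le n^2)$$
independent labels. We define weights $w_i(n,s)$, $1\le i\le n$, in two cases.

*If $s\le\min(18n,n^2)$*, put $r=\min(\lfloor s\rfloor,n)$ and
$$w_i(n,s)=\binom{n-i}{r-1}\Big/\binom nr .$$
These are the bagged 1-NN weights (Hall and Samworth, 2005).

*If $18n<s\le n^2$*, put $D=\lfloor s/(18n)\rfloor$ and define the coefficients $c_i$ by
$$T_D(y)=\prod_{l=1}^{D-1}\Big(1-\frac{y}{\sin^2(l\pi/D)}\Big),\qquad T_D(y)^4=\sum_{i=0}^{4D-4}c_iy^i .$$
Then set
$$w_{i+1}(n,s)=\frac{c_i}{A}\Big(\frac n{8D}\Big)^i\Big/\binom{n-1}{i},\qquad 0\le i\le 4D-4 .$$
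The other weights are zero, and $A$ makes the weights sum to one. We prove in Section A.2 that $A>0$.

Machine $j$ computes the score $V_j(s,x)=\sum_iw_i(n_j,s)Z^j_{(i)}(x)$, which is set to zero if $s>n_j^2$. For $\Lambda\ge1$, define
$$Q(s)=\sum_{j=1}^m q(n_j,s),\qquad K_\beta(\Lambda)=\max\big\{k\in[1,\infty):\ Q(k^{d/(2\beta)})\ge\Lambda k\big\},\tag{2}$$
with value $1$ if the set is empty. Write $K_\beta=K_\beta(1)$. The function $sQ(s)$ is nonincreasing, left-continuous and at most $N$, and $Q(1)\ge N/e$. Hence the maximum exists, and $K_\beta(\Lambda)\le K_\beta\le K_1\le N$. The number $K_1$ depends only on $d$ and the sizes.

Let $\mathcal K$ consist of the powers of two in $[1,K_1]$. For $k\in\mathcal K$, put
$$s_k=\max\{s\ge1:Q(s)\ge k\},\qquad \hat g_k(x)=\sum_{j=1}^m\frac{q(n_j,s_k)}{Q(s_k)}V_j(s_k,x),\qquad \tau_k=\sqrt{\frac{2(d+2)\log(eK_1/k)}k}.$$

> **Algorithm 1 (selection at each query).**
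> 1. Given $x$, machine $j$ returns $V_j(s_k,x)$ for $k\in\mathcal K$.
> 2. Let $\hat k$ be the smallest $k\in\mathcal K$ with $|\hat g_k(x)|>\tau_k$. If there is none, let $\hat k=\max\mathcal K$.
> 3. Output $\hat f(x)=\mathbb I(\hat g_{\hat k}(x)\ge0)$.

This is a rank rule. It uses one round and $O(\log N)$ numbers per machine. The stopping principle comes from the adaptive rules cited above, and the ratio inside the logarithm is the usual one in Lepski's method (Lepskii, 1991).

> **Algorithm 2 (one-time validation).**
> 1. Machine $j$ keeps $\lceil n_j/2\rceil$ observations for voting and the rest for validation.
> 2. Construct $\mathcal K$ and the votes $\mathbb I(\hat g_k\ge0)$ from the voting parts.
> 3. Each machine submits its validation features as queries and reports the number of errors of each vote.
> 4. Output a vote $\tilde f$ with the fewest errors in total.

Validation requires additional communication once. Afterwards, a prediction takes one number per machine.

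## 3 Asymptotic Properties

### 3.1 Technical Assumptions

We keep the distributional assumptions of Liu, Xu and Shang (2021).

**Assumption 1 (strong density).** There are $c_\lambda,r_\lambda>0$ such that $\lambda(\Omega\cap B(x,r))\ge c_\lambda\lambda(B(x,r))$ for $x\in\Omega$ and $0<r<r_\lambda$. The law $\mu$ has a density between $c_\lambda$ and $c_\lambda^{-1}$ on $\Omega$.

**Assumption 2 (smoothness).** For some $\beta\in(0,1]$, we have $|\eta(x)-\eta(y)|\le C_\beta\|x-y\|^\beta$ on $\Omega$.

**Assumption 3 (margin).** For some $\alpha\in[0,d/\beta]$, we have $\mu(|\eta-1/2|<t)\le C_\alpha t^\alpha$ for $0<t\le1/2$.

### 3.2 Theoretical Results in the General Setting

**Theorem 1.** *Under Assumptions 1–3, and for arbitrary $n_1,\dots,n_m$, Algorithm 1 satisfies*
$$\mathcal R(\hat f)\lesssim K_\beta(\Lambda)^{-(1+\alpha)/2},$$
*where $\Lambda=1$ if $\beta=1$ and $\Lambda=\log N$ if $\beta<1$.*

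The next theorem dispenses with $\Lambda$.

**Theorem 2.** *Let Assumptions 1–3 hold and let the sizes be arbitrary.*

*(a) If $k$ is the largest power of two not exceeding $K_\beta$, the weighted vote $\mathbb I(\hat g_k\ge0)$ has regret $\lesssim K_\beta^{-(1+\alpha)/2}$.*

*(b) If $\alpha\beta<d$, Algorithm 2 satisfies*
$$\mathcal R(\tilde f)\lesssim K_\beta^{-(1+\alpha)/2}.$$
*If $\alpha\beta=d$, this holds with an additional factor $(\log\log N)^{(1+\alpha)/(2+\alpha)}$.*

Both theorems rest on the following property of the weights. It says that a machine can have the bias of a sample larger than its own, at an exponential cost in variance.

**Lemma 1.** *Under Assumptions 1 and 2, for $x\in\Omega$, $1\le s\le n_j^2$ and $\zeta\in\mathbb R$, the score $V=V_j(s,x)$ satisfies*
$$|\mathbb EV-g(x)|\lesssim s^{-\gamma},\qquad \mathbb Ee^{\zeta(V-\mathbb EV)}\le e^{\zeta^2/q(n_j,s)}.$$

In the lower bounds, the rule may know the sizes, the exponents and the law $\mu$.

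**Theorem 3.** *Fix $d$, $\beta\in(0,1]$ and $\alpha\in[0,d/\beta]$. Let $\mathcal P$ be the class defined by Assumptions 1–3, with suitable constants depending only on $d,\alpha,\beta$. For every $\nu>0$, all sufficiently large $N$ and all sizes, the following hold with constants that may depend on $\nu$.*

*(a) Every rank rule satisfies $\ \sup_{\mathcal P}\mathcal R\gtrsim (N^\nu K_\beta)^{-(1+\alpha)/2}$.*

*(b) Every rank rule satisfies $\ \sup_{\mathcal P}\mathcal R\gtrsim \max\big(K_\beta,\,N^{\frac{2\beta}{4\beta+d}+\nu}\big)^{-(1+\alpha)/2}$.*

*(c) Every weighted vote satisfies $\ \sup_{\mathcal P}\mathcal R\gtrsim \max(K_\beta,N^\nu)^{-(1+\alpha)/2}$.*

For a sequence of size configurations, these results determine exactly when distributing the data costs only a constant factor.

**Corollary 1.** *A rank rule with $\sup_{\mathcal P}\mathcal R=O(N^{-\beta(1+\alpha)/(2\beta+d)})$ exists if and only if, for some $c>0$ and all large $N$,*
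$$\sum_{j:\ n_j\ge cN^{d/(2\beta+d)}}n_j\ \ge\ cN.\tag{3}$$
*Under (3), $K_\beta(\Lambda)\asymp(N/\Lambda)^{2\beta/(2\beta+d)}$ for $\Lambda\in\{1,\log N\}$, with constants depending on $c$.*

The size condition in (1) implies (3). Under (3) alone, Algorithm 1 satisfies the bound in (1). Algorithm 2 satisfies it with $\log N$ replaced by $1$ if $\alpha\beta<d$, and by $\log\log N$ if $\alpha\beta=d$.

A change of algorithm is necessary. Suppose that one machine holds half of the data and every other machine holds one observation, so that (3) holds. The rule of Liu, Xu and Shang gives $N/2$ votes to the singletons and $o(N)$ votes to the large machine. If $\mathbb EY\neq1/2$, it predicts the overall majority class everywhere with probability tending to one.

### 3.3 Theoretical Results with $n_1=\cdots=n_m$

**Theorem 4.** *Let Assumptions 1–3 hold and let $n_1=\dots=n_m=n\asymp N^{1-\epsilon}$, with $\epsilon\in[0,1)$ fixed. Constants may depend on $\epsilon$.*

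*(a) If $\epsilon\le2\beta/(2\beta+d)$, then (3) holds.*

*(b) If $\epsilon>2\beta/(2\beta+d)$, Algorithm 1 satisfies*
$$\mathcal R(\hat f)\lesssim(n\log N)^{-\beta(1+\alpha)/d}.$$
*Over $\mathcal P$, this rate is optimal up to a constant among weighted votes. Among all rank rules, it is optimal up to a constant if $\epsilon<4\beta/(4\beta+d)$, and up to a factor $N^{o(1)}$ otherwise.*

Part (b) answers the optimality question of Liu, Xu and Shang. Their exponent cannot be improved by any rank rule, but their bound can: the logarithm moves from the numerator to the denominator. In this regime, adaptation at each query costs only a constant factor.

## 4 Conclusion

The quantity $K_\beta$ describes the effect of any division of the data on classification from ordered labels. The results concern rates, and the constants in the signed weights have not been optimized.

Three questions remain. We do not know whether an adaptive rank rule can avoid the factor $\Lambda=\log N$ for $\beta<1$, whether Algorithm 2 needs its iterated logarithm at $\alpha\beta=d$, or whether nonlinear rank rules gain a subpolynomial factor outside the range of Theorem 3(b).

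## Appendix: Mathematical Proofs

For $x\in\Omega$, put $t_x(y)=\mu(B(x,\|y-x\|))$. Since spheres are $\mu$-null, $t_x(X)$ is uniform on $[0,1]$. Ordering a sample by $t_x$ is almost surely the same as ordering it by distance.

For a function $\phi$, define its *profile* by $\bar\phi(t)=\mathbb E[\phi(X)\mid t_x(X)=t]$. Given the ordered values $U_{(i)}$ of $t_x$ in a sample of size $n$, the ordered signed labels are independent with means $\bar g(U_{(i)})$. The density of $U_{(i)}$ is
$$\pi_{i,n}(t)=n\binom{n-1}{i-1}t^{i-1}(1-t)^{n-i}.$$

Assumption 1 gives $\|y-x\|^d\lesssim t_x(y)$ on $\Omega$, so Assumption 2 gives
$$|\bar g(t)-g(x)|\lesssim t^\gamma.\tag{A.1}$$
Assumption 3 gives $\mu(|g|\le t)\lesssim t^\alpha$ for all $t>0$. Splitting according to the dyadic size of $\sqrt k\,|g|$ yields
$$\int|g|\,e^{-kg^2/16}\,d\mu\lesssim k^{-(1+\alpha)/2}.\tag{A.2}$$

### A.1 Preliminary Lemmas

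**Lemma 2.** *For every integer $D\ge1$:*

1. *$0\le T_D(y)\le\min\{1,(D^2y)^{-1}\}$ on $[0,1]$;*
2. *$T_D(y)\ge4/\pi^2$ on $[0,D^{-2}]$;*
3. *$|T_D(y)|\le(4y)^{D-1}/D^2$ for $y\ge1$, and $T_D(-1)\le8^{D-1}/D^2$.*

*Proof.* The identity $\sin D\omega=2^{D-1}\prod_{l=0}^{D-1}\sin(\omega+l\pi/D)$ gives
$$T_D(\sin^2\omega)=\Big(\frac{\sin D\omega}{D\sin\omega}\Big)^2,\qquad \prod_{l=1}^{D-1}\sin^2\frac{l\pi}D=\frac{D^2}{4^{D-1}}.$$
The first formula proves item 1. If $\omega\in[0,\pi/2]$ and $\sin\omega\le1/D$, then $D\omega\le\pi/2$ and $\sin D\omega\ge2D\omega/\pi$, which proves item 2. Item 3 follows from the second formula and the product defining $T_D$. ∎

**Lemma 3.** *If $\psi\in L^2[0,1]$ is orthogonal to all polynomials of degree less than $D$, then*
$$\sum_{i=1}^\ell\Big(\int_0^1\pi_{i,\ell}\,\psi\Big)^2\le\ell\,e^{-D^2/\ell}\,\mathbb I(\ell>D)\,\|\psi\|_2^2 .$$

*Proof.* The left side equals $\ell\langle M\psi,\psi\rangle$, where $M\psi=\ell^{-1}\sum_i\pi_{i,\ell}\int\pi_{i,\ell}\psi$ is the Bernstein–Durrmeyer operator of degree $\ell-1$. By Derriennic (1981), the Legendre polynomial of degree $k$ on $[0,1]$ is an eigenfunction of $M$. Its eigenvalue is $\prod_{l=1}^k\frac{\ell-l}{\ell+l}$ if $k<\ell$, and zero otherwise. Since $(1-y)/(1+y)\le e^{-2y}$ on $[0,1]$, the product is at most $e^{-k^2/\ell}$. ∎

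### A.2 Proof of Lemma 1

Write $n=n_j$ and $\kappa=\sum_iw_i\pi_{i,n}$, so that $\mathbb EV=\int\kappa\bar g$. By (A.1) and Jensen's inequality, the bias bound follows if $\kappa$ is a probability density with mean $\lesssim1/s$.

*Case $s\le18n$.* Here $V$ averages the 1-NN label over all subsets of size $r$, and $s/18\le r\le s$. Thus $\kappa(t)=r(1-t)^{r-1}$, which has mean $1/(r+1)$.

As in Hoeffding (1963), $V$ is an average over permutations of means of $\lfloor n/r\rfloor\ge n/(2r)$ independent variables in $[-1,1]$. Jensen's inequality and Hoeffding's lemma give
$$\mathbb Ee^{\zeta(V-\mathbb EV)}\le e^{\zeta^2r/n}\le e^{\zeta^2/q(n,s)}.$$

*Case $s>18n$.* Here $1\le D\le n/18$. Substitute $v=t/(1-t)=8Dy/n$. The definition of the weights gives
$$\kappa(t)=\frac nA(1-t)^{n-1}T_D(y)^4,\qquad A=8D\int_0^\infty(1+v)^{-n-1}T_D(y)^4\,dy .$$
Hence $A>0$ and $\kappa$ is a probability density. For $y\le1/(16D^2)$, the integrand is at least $e^{-1}(4/\pi^2)^4$. It follows that $A\ge8^{-4}/D$.

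Since $8D\le n$, Bernoulli's inequality gives $(1+v)^{-n}\le(1+y)^{-8D}$. Lemma 2 and $4y\le(1+y)^2$ now imply
$$(1+v)^{-n}T_D(y)^4\le\min\{1,(D^2y)^{-4}\}\qquad\text{for all }y>0.$$
Using $t\le v$, we obtain
$$\int_0^1t\kappa(t)\,dt\le\frac{64D^2}{An}\int_0^\infty y\min\{1,(D^2y)^{-4}\}\,dy\le\frac{8^6}{nD}\lesssim\frac1s .$$

For $i\le4D-4$, we have $\binom{n-1}i\ge(n/2)^i/(4D)^i$, so $|w_{i+1}|\le|c_i|/A$. The $c_i$ alternate in sign. Therefore
$$|V|\le\sum_i|w_i|\le T_D(-1)^4/A\le8^{4D}\le e^{9D}\le e^{s/(2n)}.$$
Hoeffding's lemma bounds the centered moment generating function by $\exp(\zeta^2e^{s/n}/2)\le e^{\zeta^2/q(n,s)}$. ∎

### A.3 Proof of Theorem 1

The machines are independent and $Q(s_k)\ge k$. Lemma 1 therefore gives, for $x\in\Omega$ and $t\ge0$,
$$|\mathbb E\hat g_k(x)-g(x)|\lesssim s_k^{-\gamma},\qquad\mathbb P\big(\pm(\hat g_k(x)-\mathbb E\hat g_k(x))\ge t\big)\le e^{-kt^2/4}.\tag{A.3}$$

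Put $K=K_\beta(\Lambda)$. We may assume that $K>1$. Let $k_0$ be the largest power of two not exceeding $\min(\Lambda K,K_1)$. For $k\le k_0$, definition (2) gives $s_k\ge K^{d/(2\beta)}$, so the bias in (A.3) is $\lesssim K^{-1/2}$.

We also have $\tau_{k_0}\lesssim K^{-1/2}$. Indeed, if $\Lambda K\ge K_1$, then $k_0>K_1/2\ge K/2$. Otherwise $\beta<1$ and $k_0>K\log(N)/2$, while $K_1\le N$.

Choose $\delta\asymp K^{-1/2}$ to bound both $\tau_{k_0}$ and these biases. Suppose that $g(x)\ge4\delta$. An error requires either $\hat g_{k_0}(x)\le\tau_{k_0}$, or $\hat g_k(x)<-\tau_k$ for some $k\le k_0$. These events require deviations from the mean of at least $g(x)/2$ and $\tau_k+g(x)/2$, respectively. By (A.3),
$$\mathbb P(\hat f(x)\ne f^*(x))\le e^{-k_0g(x)^2/16}+\sum_{k\in\mathcal K}(k/K_1)^{(d+2)/2}e^{-kg(x)^2/16}.$$
The same bound holds if $g(x)\le-4\delta$. The margin assumption and (A.2) give
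$$\mathcal R(\hat f)\lesssim K^{-(1+\alpha)/2}+\Sigma,\qquad\Sigma=\sum_{k\in\mathcal K}(k/K_1)^{(d+2)/2}k^{-(1+\alpha)/2}.$$

If $1+\alpha<d+2$, then $\Sigma\lesssim K_1^{-(1+\alpha)/2}$, which suffices.

Otherwise, define $k_*$ by $k_*^{1+d/2}=K_\beta^{1+d/(2\beta)}$. Then $k_*\ge K_\beta$, and hence $k_*^{d/2}\le K_\beta^{d/(2\beta)}$. Monotonicity of $sQ(s)$ gives $k_*^{d/2}Q(k_*^{d/2})\ge k_*^{1+d/2}$, so $K_1\ge k_*$. Thus $K_1^{d+2}\ge K_\beta^{2+d/\beta}\ge K^{2+\alpha}$, and
$$\Sigma\lesssim K_1^{-(d+2)/2}\log(eK_1)\lesssim\big(K_1^{-(d+2)/2}\big)^{\frac{1+\alpha}{2+\alpha}}\le K^{-(1+\alpha)/2}.\qquad∎$$

### A.4 Proof of Theorem 2

(a) Since $s_k\ge K_\beta^{d/(2\beta)}$, the bias is at most some $\delta\asymp K_\beta^{-1/2}$. If $|g(x)|\ge2\delta$, then (A.3) bounds the error probability by $e^{-kg(x)^2/16}$. The margin assumption and (A.2) finish the proof.

(b) We may assume that $K_\beta^{d/(2\beta)}\ge4$. Use primes for quantities computed from the voting parts. Termwise comparison gives $Q'(s/4)\ge Q(s)$ for $s\ge4$, so $K'_\beta\ge K_\beta/16$. By (a), one candidate has expected regret $\lesssim K_\beta^{-(1+\alpha)/2}$.

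Let $N_v=\sum_j\lfloor n_j/2\rfloor$, and let $J$ be the number of candidates. Singletons contribute nothing to $Q(s)$ or $Q'(s)$ when $s>1$. Hence
$$3N_v\ge K_\beta^{1+d/(2\beta)},\qquad J\le1+\log_2(3N_v).\tag{A.4}$$

Condition on the voting parts, and let $r_*$ be the smallest conditional regret of a candidate. A classifier with regret $r$ differs from $f^*$ on a set of mass at most $\inf_{t>0}(Ct^\alpha+r/t)\lesssim r^{\alpha/(1+\alpha)}$.

If $r>z\ge2r_*$, its loss minus that of the best candidate has mean at least $r/2$ and second moment $\lesssim r^{\alpha/(1+\alpha)}$. By Bernstein's inequality, the selected candidate has regret above $z$ with probability at most
$$\min\big\{1,\ J\exp(-cN_vz^{(2+\alpha)/(1+\alpha)})\big\}.$$
Integrating over $z$ and then over the voting parts gives
$$\mathcal R(\tilde f)\lesssim K_\beta^{-(1+\alpha)/2}+\Big(\frac{\log(eJ)}{N_v}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$
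By (A.4), the ratio in parentheses is $\lesssim K_\beta^{-(2+d/\beta)/2}\log\log(K_\beta+16)$. If $\alpha<d/\beta$, this is $\lesssim K_\beta^{-(2+\alpha)/2}$. If $\alpha=d/\beta$, it gives the stated additional factor. ∎

### A.5 Proof of Theorem 3

We use a hypercube of distributions, as in Assouad's method. A change of the Bayes label near the query is concealed by a second perturbation farther away.

#### A family of distributions

Let $h$ be small and $0<\rho\le1/10$. Put
$$L=\lceil h^{\alpha\beta/d-1}/64\rceil,\qquad\mathcal C=(\tfrac12,\dots,\tfrac12)+8h\{0,\dots,L-1\}^d .$$
Then $\mathcal C\subset[1/2,5/8]^d$ and $|\mathcal C|\asymp h^{\alpha\beta-d}$. Obtain $\Omega$ from $[0,1]^d$ by deleting the shells $\{\rho h<\|y-c\|<2\rho h\}$, $c\in\mathcal C$. Let $\mu$ be uniform on $\Omega$; its density lies in $[1,2]$. We call the closed balls $B(c,\rho h)$ *cores*.

Call $\phi$ *admissible* if it vanishes within distance $h$ of $\mathcal C$, satisfies $|\phi|\le h^\beta/2$, and is $h^{\beta-1}$-Lipschitz. For signs $\xi_c$ and $c_0=1/(3\sqrt d)$, define
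$$g(y)=\begin{cases}c_0\,\xi_c\,(\rho h)^\beta,&y\in B(c,\rho h),\\ c_0\big(\operatorname{dist}(y,\mathcal C)^\beta+\phi(y)\big),&\text{elsewhere in }\Omega.\end{cases}\tag{A.5}$$
Note that $|g|\le1/2$.

**Lemma 4.** *These distributions satisfy Assumptions 1–3 with constants depending only on $d,\alpha,\beta$.*

*Proof.* Let $x\in\Omega$ and $r\le1/2$. Suppose first that $r\le10\rho h$. If $x$ is in a core, then $\Omega\cap B(x,r)$ contains a ball of radius $r/10$. Otherwise it contains a half or an orthant of $B(x,r)$. If $r>10\rho h$, at most $(1+0.3r/h)^d$ deleted shells meet $B(x,r)$, and their total volume is at most $3^{-d}\lambda(B(x,r))$. The cube contains at least a fraction $2^{-d}$ of the ball. This proves Assumption 1.

An admissible $\phi$ is $\beta$-Hölder with constant one, so $g$ is Hölder off the cores. If $y$ is in a core and $y'\in\Omega$ is outside that core, then $\|y-y'\|\ge\rho h$, and both $|g(y)|$ and $|g(y')|$ are $\lesssim\|y-y'\|^\beta$. This proves Assumption 2.

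Finally, $|g|\ge(c_0/2)\operatorname{dist}(\cdot,\mathcal C)^\beta$. The $r$-neighborhood of $\mathcal C$ has mass $\lesssim h^{\alpha\beta-d}r^d$ for $r\le h$, and mass $\lesssim(h^{\alpha\beta/d}+r)^d$ for $h\le r\le1$. Both are $\lesssim r^{\alpha\beta}$, which proves Assumption 3. ∎

Take independent uniform signs and an independent random admissible $\phi$. Suppose that for every $c$, every $x$ in its core and all values of the other signs,
$$\mathbb P(\hat f(x)=0\mid\xi_c=1)+\mathbb P(\hat f(x)=1\mid\xi_c=-1)\gtrsim1 .\tag{A.6}$$
Integration over the cores then gives
$$\sup_{\mathcal P}\mathcal R\gtrsim|\mathcal C|(\rho h)^{d+\beta}\asymp\rho^{d+\beta}h^{\beta(1+\alpha)}.\tag{A.7}$$
From now on, we fix $c$, $x$ and the other signs.

We write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for squared Hellinger distance. It is subadditive over independent components, and total variation distance is at most $H$. We will compare two functions $g_\pm$ of the form (A.5) that agree outside a ball $\mathcal B=\{t_x\le u\}$.

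Given $s\ge2K_\beta^{d/(2\beta)}$, call a machine *large* if $n_j\ge s$, and *small* otherwise. By (2), $Q(s)<s^{2\gamma}$. The large machines therefore hold at most $e\,sQ(s)\le e\,s^{1+2\gamma}$ observations. Since $|g_\pm|\le1/2$, their complete data satisfy
$$H^2\lesssim s^{1+2\gamma}\|g_+-g_-\|^2_{L^2(\mu)}.\tag{A.8}$$

For each small machine, reveal its observations outside $\mathcal B$ and its count $\ell_j\sim\operatorname{Bin}(n_j,u)$ inside $\mathcal B$. These have the same law under $g_+$ and $g_-$. Given them and $\ell_j=\ell$, the ordered labels inside $\mathcal B$ have density
$$p_g(z)=\mathbb E\prod_{i=1}^\ell\big(1+z_i\bar g(U_{(i)})\big)\tag{A.9}$$
with respect to the uniform law on $\{\pm1\}^\ell$. Here the $U_{(i)}$ are uniform order statistics on $[0,u]$.

#### Part (a)

Set $a=\nu/(2\gamma)$ and $D=\lceil1/a\rceil$. We will match (A.9) exactly for all $\ell\le D$.

Work in the algebra of noncommutative polynomials in $e_0,e_1$, with words longer than $D$ set to zero. For a bounded measurable function $G$ on $[0,3^d]$, solve
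$$\frac{d}{dv}S_v=S_v\,(e_0+G(v)e_1),\qquad S_0=1 .$$
The coordinates of $S_{3^d}$ are the iterated integrals
$$\int_{0<v_1<\dots<v_\ell<3^d}\ \prod_{i\in I}G(v_i)\,dv,\qquad \ell\le D,\quad I\subset\{1,\dots,\ell\}.\tag{A.10}$$
By Chen (1957), $\log S_v$ belongs to the Lie algebra generated by $e_0$ and $e_1$. Thus $\log S_{3^d}=3^de_0+\Theta(G)$, where $\Theta(G)$ lies in the Lie ideal $\mathfrak h$ generated by $e_1$. The vector $\Theta(G)$ determines (A.10).

The next lemma adapts the classical accessibility argument of control theory (Chow, 1939).

**Lemma 5.** *Let $G_0(v)=v^\gamma$. There are smooth functions $\chi_1,\dots,\chi_B$, supported in $(1,2^d)$, such that the polynomial map $\theta\mapsto\Theta(G_0+\sum_b\theta_b\chi_b)$ from $\mathbb R^B$ to $\mathfrak h$ has surjective differential almost everywhere.*

*Proof.* The derivative of $S_{3^d}$ in the direction $\chi$ is
$$\Big(\int\chi(v)\,S_ve_1S_v^{-1}\,dv\Big)S_{3^d}.\tag{A.11}$$
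Among bounded $G$ equal to $G_0$ outside $(1,2^d)$, and $v_0\in(1,2^d)$, maximize the dimension of
$$\mathcal V=\operatorname{span}\{S_ve_1S_v^{-1}:1\le v\le v_0\}\subset\mathfrak h .$$

Immediately after $v_0$, redefine $G$ to take arbitrary values in $\{0,1\}$ on consecutive intervals of small lengths $t_1,\dots,t_r$. By maximality, $S_{v_0}^{-1}\mathcal VS_{v_0}$ contains
$$e^{t_1E_1}\cdots e^{t_rE_r}\,e_1\,e^{-t_rE_r}\cdots e^{-t_1E_1}$$
for all $E_i\in\{e_0,e_0+e_1\}$ and all small $t_i>0$. This expression is a polynomial in the $t_i$. The subspace therefore contains its coefficient of $t_1\cdots t_r$, which is $[E_1,[\dots,[E_r,e_1]\dots]]$. These elements, for $r\ge0$, span $\mathfrak h$. Hence $\mathcal V=\mathfrak h$.

By (A.11), finitely many smooth directions $\chi_1,\dots,\chi_{B-1}$ supported in $(1,2^d)$ give rank $\dim\mathfrak h$ at the maximizing $G$. This persists under small $L^1$ changes of $G$. We may thus take $G=G_0+\chi_B$, with $\chi_B$ smooth and supported in $(1,2^d)$. Some maximal minor of the differential is then a nonzero polynomial in $\theta$, and it vanishes only on a null set. ∎

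Take $s=2K_\beta^{d/(2\beta)}$ and $h^d=N^{-a}/s$. Use
$$\phi(y)=h^\beta\sum_{c'\in\mathcal C}\sum_{b=1}^B\theta_{c',b}\,\chi_b\big(\|y-c'\|^d/h^d\big),$$
with independent coefficients uniform on $[-1,1]$. After the $\chi_b$ are multiplied by a small constant, $\phi$ is admissible. Put $\theta=(\theta_{c,b})_b$ and condition on the other coefficients.

Use the coordinate $v=t_x\,\lambda(\Omega)/\lambda(B(0,h))$, and let $\mathcal B=\{v\le3^d\}$. Then $u\asymp h^d$. For small $\rho$, we have $B(c,2h)\subset\mathcal B\subset B(c,4h)$. Let $G$ be the profile of $g/(c_0h^\beta)$ in the coordinate $v$. Expanding the product in (A.9) shows that $\Theta(G)$ determines $p_g$ for every $\ell\le D$.

As $\rho\to0$, the difference $v(y)-\|y-c\|^d/h^d$ tends to zero uniformly on $\mathcal B$. Hence $G$ is an affine function of $\theta$ whose coefficients converge in $L^1$ to $G_0,\chi_1,\dots,\chi_B$. This convergence is uniform in $h$, $x$ and $\xi_c$. The polynomial map $\theta\mapsto\Theta(G)$ therefore converges coefficientwise to the map in Lemma 5.

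It follows that the law of $\Theta(G)$ converges in total variation, with the same uniformity. To see this, cover $[-1,1]^B$, up to arbitrarily small measure, by finitely many disjoint closed cubes. Choose them so that, near each cube, the limit map completed by $B-\dim\mathfrak h$ coordinates of $\theta$ is a diffeomorphism. The approximating maps are eventually diffeomorphisms on these cubes as well. Their image densities converge almost everywhere by the change of variables formula, and Scheffé's lemma applies.

We can thus fix $\rho$, independently of $N$, so that the laws of $\Theta(G)$ under $\xi_c=\pm1$ are within $1/4$ in total variation. Couple two uniform vectors $\theta_\pm$ so that the corresponding values of $\Theta$ agree with probability at least $3/4$.

On this event, the densities (A.9) coincide for $\ell\le D$. The probability that some small machine has $\ell_j>D$ is at most
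$$N(su)^{D+1}\le N(CN^{-a})^{D+1}=o(1).$$
For the large machines, (A.8) gives $H^2\lesssim(sh^d)^{1+2\gamma}=o(1)$. The two label arrays are therefore within $o(1)$ in total variation. This proves (A.6). Since $h^{2\beta}\asymp(N^\nu K_\beta)^{-1}$, part (a) follows from (A.7). ∎

#### Parts (b) and (c)

Let $K$ be the maximum appearing in the relevant part. For a large constant $C_1=C_1(d)$, put
$$s=2K^{d/(2\beta)},\qquad W=\frac1{6s},\qquad D=\lceil(\log N)^2\rceil,\qquad u=D^2W,\qquad h^d=\frac W{C_1}.$$
Both $u$ and $h$ tend to zero at least polynomially in $N$.

For $l\ge0$, let $r_l=2^{-l}h$. Consider the tent functions
$$c_d\,4^{-l}h^\beta\,(1-\|y-z\|/r_l)_+,\qquad z\in\frac{r_l}{\sqrt d}\mathbb Z^d\cap[0,1]^d,\quad\operatorname{dist}(z,\mathcal C)\ge2h,$$
and enumerate them as $\varphi_b$. The supports at each level have bounded overlap. For small $c_d$, the function $\phi=\sum_b\theta_b\varphi_b$ is therefore admissible whenever all $|\theta_b|\le1$. Take the $\theta_b$ independent and uniform on $[-1,1]$.

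**Lemma 6.** *For large $N$, there are finitely many coefficients $a_b$, with $\sum_b|a_b|\lesssim\rho^{d+\beta}$, such that*
$$\psi=(\rho h)^\beta\,\mathbb I_{B(c,\rho h)}-\sum_ba_b\varphi_b$$
*vanishes outside $\mathcal B=\{t_x\le u\}$ and satisfies $\int p(t_x)\,\psi\,d\mu=0$ for every polynomial $p$ of degree less than $D$.*

*Proof.* Given a nonzero $p$ of degree less than $D$, let
$$P(t)=p(t)\,T_D(t/u)^{d+2},\qquad M=\max_{[0,u]}|P|.$$
On the core, $t_x\le W$. Lemma 2 gives $|p(t_x)|\lesssim M$ there.

Markov's polynomial inequality gives $|P'|\le2(\deg P)^2M/u\le2(d+3)^2M/W$ on $[0,u]$. Thus $P$ has constant sign and $|P|\ge M/2$ on some subinterval of length $c_2W$, where $c_2=1/(4(d+3)^2)$. Let $t_1$ be its midpoint and $J$ its middle half. On $J$ we have $t\ge t_1/2$, so $T_D(t/u)\le2W/t_1$. Consequently $p$ has constant sign on $J$, and
$$|p|\gtrsim M(t_1/W)^{d+2}\quad\text{on }J.\tag{A.12}$$

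We next find a tent supported in $\{t_x\in J\}$. Choose $r$ with $\mu(B(x,r))=t_1$. Then $r^d\asymp t_1$, and $r\ge8h$ if $C_1$ is large. Also $B(x,2r)\subset[0,1]^d$ for large $N$.

If $d\ge2$, choose $y$ with $\|y-x\|=r$ and first coordinate in $\frac12+4h+8h\mathbb Z$. If $d=1$, choose a point $y$ of this progression within $4h$ of $x+r$. In either case, $\operatorname{dist}(y,\mathcal C)\ge4h$.

Take the largest $r_l\le h(h/r)^{d-1}$ and a tent $\varphi_b$ of level $l$ centered within $r_l/2$ of $y$. Its support lies in $\Omega$. On that support, the distance from $x$ differs from $r$ by at most $6h(h/r)^{d-1}$. Hence $|t_x-t_1|\le C(d)h^d\le c_2W/4$ when $C_1$ is large, as required. Moreover,
$$\int\varphi_b\,d\mu\gtrsim2^{-l(d+2)}h^{d+\beta}\gtrsim(W/t_1)^{d+2}h^{d+\beta}.$$
Together with (A.12), this gives $|\int p(t_x)\varphi_b\,d\mu|\gtrsim Mh^{d+\beta}$. Therefore
$$\Big|(\rho h)^\beta\int_{B(c,\rho h)}p(t_x)\,d\mu\Big|\le C\rho^{d+\beta}\max_b\Big|\int p(t_x)\,\varphi_b\,d\mu\Big|.$$
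The maximum can be restricted to the finitely many tents supported in $\mathcal B$ with $2^{-l}\ge h^{d-1}/2$.

The expression inside the absolute value on the left is thus a linear functional of the vector $(\int p(t_x)\varphi_b\,d\mu)_b$. Its norm, with respect to the maximum norm, is at most $C\rho^{d+\beta}$. Its Hahn–Banach extension supplies the coefficients $a_b$. ∎

Take $\rho$ small enough that $\sum_b|a_b|\le1/2$. Let $g_+$ correspond to $\xi_c=1$ and coefficients $\theta_b$. Let $g_-$ correspond to $\xi_c=-1$ and coefficients $\theta_b+2a_b$. The shifted coefficients all lie in $[-1,1]$ with probability $\prod_b(1-|a_b|)\ge1/2$, and on this event the shift preserves the prior measure. To prove (A.6), it suffices to bound the sum of the two error probabilities from below for each such pair.

For these pairs,
$$g_+-g_-=2c_0\psi,\qquad\|\psi\|_{L^2(\mu)}^2\lesssim\rho\,h^{d+2\beta}\lesssim\rho\,s^{-1-2\gamma}.$$
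By (A.8), the large machines contribute $H^2\lesssim\rho$.

Let $\Delta_\ell=(\mathbb E\bar\psi(U_{(i)}))_{i\le\ell}$, with $U_{(i)}$ as in (A.9) and $\Delta_0=0$. Rescaling $[0,u]$ and applying Lemmas 3 and 6 gives
$$\|\Delta_\ell\|^2\le\frac\ell u\,e^{-D^2/\ell}\,\mathbb I(\ell>D)\,\|\psi\|_{L^2(\mu)}^2 .$$
If $D<\ell\le6n_ju$, then $D^2/\ell\ge s/n_j$ and $s\le6un_j^2\le n_j^2$. For larger $\ell$, use the binomial bound $\mathbb P(\ell_j\ge R)\le2^{-R}$, valid for $R\ge6n_ju$. We obtain
$$\sum_j\mathbb E\|\Delta_{\ell_j}\|^2\le\big(sQ(s)+N2^{-D}/u\big)\|\psi\|_{L^2(\mu)}^2\lesssim\rho,\tag{A.13}$$
because $sQ(s)\le s^{1+2\gamma}$ and $N2^{-D}/u\le s$ for large $N$.

On $\mathcal B$, we have $|g_\pm|\le\delta:=Cu^\gamma$. If $\delta\ell\le1/4$, then (A.9) gives
$$\tfrac34\le p_{g_\pm}\le\tfrac43,\qquad p_{g_+}(z)-p_{g_-}(z)=2c_0\langle z,\Delta_\ell\rangle+O(\delta^2\ell^2).\tag{A.14}$$

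*Completion of (b).* By (A.14), the conditional squared Hellinger distance of a small machine is $\lesssim\|\Delta_\ell\|^2+(\delta\ell)^4$. This also holds when $\delta\ell>1/4$, since $H^2\le2$.

Small machines have $n_ju\le D^2/6$, so $\mathbb E\ell_j^4\lesssim n_juD^6$. Summing over all machines and using (A.13), we obtain
$$H^2\lesssim\rho+Nu^{1+4\gamma}D^6 .$$
In part (b), $s\ge N^{1/(1+4\gamma)+\nu/(2\gamma)}$, so the last term tends to zero. For a small fixed $\rho$ and large $N$, the total variation distance is at most $1/2$. This proves (A.6).

*Completion of (c).* Let $\mathcal F$ consist of the complete data of the large machines and the revealed data of the small machines. For small $\rho$, its two laws are within $1/2$ in total variation.

Consider the event that every small machine has $\delta\ell_j\le1/4$ and that $\sum_{j\text{ small}}\|\Delta_{\ell_j}\|^2\le\sqrt\rho$. For small $\rho$ and large $N$, it has probability at least $3/4$. This follows from (A.13), Markov's inequality, $\mathbb P(\ell_j\ge D^2)\le2^{-D^2}$ and $\delta D^2\to0$.

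Fix a value of $\mathcal F$ in this event. The vote compares a sum $S$ with a fixed threshold, where
$$S=\sum_{j\text{ small}}\ \sum_{i\le\ell_j}w_{ij}Z^j_{(i)},\qquad\text{and we put}\quad \sigma^2=\sum_{j\text{ small}}\ \sum_{i\le\ell_j}w_{ij}^2 .$$
If $\sigma=0$, the two conditional error probabilities sum to one.

Otherwise, independence of the machines and the density bounds in (A.14) give
$$\operatorname{Var}S\ge\tfrac34\sigma^2,\qquad\mathbb E(S-\mathbb ES)^4\lesssim\sigma^4$$
under both hypotheses. Hölder's inequality yields $\mathbb E|S-\mathbb ES|\gtrsim\sigma$. The positive and negative parts of $S-\mathbb ES$ have equal means. The Paley–Zygmund inequality therefore gives an absolute $c_3>0$ such that
$$\mathbb P(S\ge\mathbb ES+c_3\sigma)\ge c_3,\qquad\mathbb P(S\le\mathbb ES-c_3\sigma)\ge c_3 .$$

By Cauchy–Schwarz, the two means of $S$ differ by at most $2c_0\rho^{1/4}\sigma$, which is at most $c_3\sigma$ for small $\rho$. Whatever the threshold, one conditional error probability is then at least $c_3$. Integrating against the minimum of the two laws of $\mathcal F$ shows that the error probabilities sum to at least $c_3/4$. This proves (A.6).

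In both parts, $h^{2\beta}\asymp K^{-1}$, so (A.7) completes the proof. ∎

### A.6 Proofs of Corollary 1 and Theorem 4

*Corollary 1.* The inequality $sQ(s)\le N$ gives $K_\beta(\Lambda)\le(N/\Lambda)^{2\gamma/(1+2\gamma)}$. Under (3), we have $sQ(s)\ge cN/e$ for $1\le s\le cN^{1/(1+2\gamma)}$. Taking $s$ to be a small multiple of $(N/\Lambda)^{1/(1+2\gamma)}$ gives the matching lower bound. Theorem 2(a) then proves sufficiency.

Conversely, suppose that a rank rule attains the stated rate. Theorem 3(b), with small $\nu$, forces $K_\beta\gtrsim N^{2\gamma/(1+2\gamma)}$. At $s=K_\beta^{1/(2\gamma)}\asymp N^{1/(1+2\gamma)}$, we therefore have $\sum_jn_je^{-s/n_j}\ge c'N$ for some $c'\in(0,1)$. Machines with $n_j<s/\log(2/c')$ contribute at most $c'N/2$ to this sum. The remaining machines hold at least $c'N/2$ observations, which proves (3). ∎

*Theorem 4.* Part (a) holds because $n\gtrsim N^{d/(2\beta+d)}$. For (b), write $s=ny$. The inequality $Q(s)\ge\Lambda s^{2\gamma}$ is equivalent to
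$$y^{1+2\gamma}e^y\le\frac{N}{\Lambda n^{1+2\gamma}}\qquad\text{and}\qquad y\le n .$$
For $\Lambda\in\{1,\log N\}$, the right side of the first inequality is $N^{c+o(1)}$ with $c>0$. Since $n$ grows polynomially, the largest solution satisfies $y\asymp\log N$. Thus $K_\beta(\Lambda)\asymp(n\log N)^{2\gamma}$.

The upper bound now follows from Theorem 1, and the optimality statements follow from Theorem 3. In particular, if $\epsilon<4\beta/(4\beta+d)$, then $K_\beta\ge N^{2\beta/(4\beta+d)+\nu}$ for small $\nu$ and large $N$, so Theorem 3(b) matches the upper bound. ∎
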